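# Linear Representer Theorems with the $\ell^1$ Norm at Random Sampling Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a reproducing kernel Banach space with the $\ell^1$ norm, placing the kernel centers at the sampling points costs a factor equal to the Lebesgue constant of kernel interpolation. We study this factor for independent samples on a closed manifold of any dimension $d\ge2$, and prove the following: (1) for one explicit continuous radial kernel it is almost surely bounded, and adding an arbitrarily small multiple of this kernel to any smooth positive semidefinite kernel has the same effect; (2) for continuous sampling densities it then converges to a constant depending only on $d$, which equals $1$ when $d=2$; (3) for the Laplace kernel its exact order is $\log n/\log\log n$. The last upper bound holds for $\exp(-|x-y|^\gamma)$ whenever $0<\gamma\le1$, while the growth is at least polynomial for $1<\gamma<2$.

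## 1 Introduction

Penalizing the coefficients of a kernel expansion by their $\ell^1$ norm is a standard way to obtain sparse predictors. Song, Zhang and Hickernell [16] supplied this method with a function space. They start from a kernel $K$ on a set $X$ such that

- (A1) $K[\mathbf x]:=[K(x_i,x_j)]$ is nonsingular for all pairwise distinct points $\mathbf x=(x_1,\dots,x_n)$;
- (A2) $K$ is bounded;
- (A3) $\sum_tc_tK(t,\cdot)=0$ with $c\in\ell^1(X)$ forces $c=0$.

Their space $\mathcal B$ consists of the functions $f=\sum_tc_tK(t,\cdot)$, with $\|f\|_{\mathcal B}:=\|c\|_{\ell^1}$. An algorithm, however, searches only $\mathcal S^{\mathbf x}:=\operatorname{span}\{K(x_j,\cdot)\}$. Our purpose is to find the cost of this restriction when the sampling points are random, as learning theory assumes.

All kernels below are real and symmetric. Put $K_{\mathbf x}(t):=(K(t,x_j))_{j\le n}$ and
$$u(t):=K[\mathbf x]^{-1}K_{\mathbf x}(t),\qquad \beta(\mathbf x):=\sup_{t\in X}\|u(t)\|_{\ell^1}.$$
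The components $u_j$ are the cardinal functions of the interpolation operator $I_{\mathbf x}f:=\sum_jf(x_j)u_j$, and $\beta(\mathbf x)$ is its Lebesgue constant. For $f\in\mathcal B$ the coefficient vector of $I_{\mathbf x}f$ is $\sum_tc_tu(t)$. Thus $\|I_{\mathbf x}f\|_{\mathcal B}\le\beta(\mathbf x)\|f\|_{\mathcal B}$, and this factor is optimal. For every loss $V\ge0$ and every $\mu>0$ we obtain the *relaxed linear representer theorem* of [16, Section 6]:
$$\inf_{f\in\mathcal S^{\mathbf x}}\big[V(f(\mathbf x))+\mu\|f\|_{\mathcal B}\big]\le\inf_{f\in\mathcal B}\big[V(f(\mathbf x))+\mu\beta(\mathbf x)\|f\|_{\mathcal B}\big].\tag{1.1}$$

The exact representer theorem is the case $\beta(\mathbf x)=1$, verified in [16] for two univariate kernels. It fails for the multivariate Gaussian and tensor product exponential kernels [11]. It was observed in [16] that, for the error analysis, it suffices that $\beta(\mathbf x)$ be bounded or grow slowly with high probability. Finding such kernels was left open, and numerical evidence pointed to $\exp(-|x-y|^\gamma)$ with $\gamma<1$.

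Earlier bounds depend on the spacing of the points. Lebesgue constants of Sobolev kernels on compact manifolds are bounded at quasi-uniform points [8], and the estimates in [4, 18] also involve separation. For independent samples, the ratio of fill distance to separation grows like a power of $n$. Random points have been analyzed for the recovery of Sobolev functions [10] and for the $L^2$ risk of Laplace interpolation [13], but those results do not bound $\beta(\mathbf x)$.

We work in the following setting. The input space $X\subset\mathbb R^D$ is a compact connected smooth submanifold without boundary, of dimension $d\ge2$. The points $x_1,x_2,\dots$ are independent with law $\rho$, whose density $p$ lies between two positive constants. We write $\beta_n:=\beta(x_1,\dots,x_n)$, and $|\cdot|$ is the Euclidean norm.

**Definition 1.1.** For $0<\tau\le1$ let $R(\tau):=1/\log(e+\log(1/\tau))$ and $\omega(\tau):=\tau R'(\tau)$. Set
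$$K_*(x,y):=\int_0^1e^{-|x-y|^2/\tau^2}\,\omega(\tau)\frac{d\tau}\tau .$$

This kernel is continuous and radial, with $K_*(x,x)=1$. It does not depend on $n$, $X$ or $\rho$.

**Theorem 1.2.** *Let $K=K_0+\varepsilon K_*$, where $\varepsilon>0$ and $K_0$ is a $C^\infty$ positive semidefinite kernel on $X$, possibly zero. Then $K$ satisfies (A1)–(A3), and:*

1. *There is a nonrandom constant $C$ such that $\limsup_n\beta_n\le C$ almost surely.*
2. *If $p$ is continuous, then almost surely*
$$\lim_{n\to\infty}\beta_n=\Lambda_d:=\big\|\mathcal F^{-1}[(1+|\xi|^d)^{-1}]\big\|_{L^1(\mathbb R^d)} ,$$
*where $\mathcal Ff(\xi)=\int e^{-iz\cdot\xi}f(z)\,dz$. In particular, $\beta_n\to1$ when $d=2$.*

On a surface, the optimal values over $\mathcal S^{\mathbf x}$ and over $\mathcal B$ therefore agree up to a factor $1+o(1)$, uniformly in $V$ and $\mu$. The second theorem treats the Euclidean kernels proposed in [16].

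**Theorem 1.3.** *Let $K(x,y)=\exp(-|x-y|^\gamma)$. If $0<\gamma\le1$, there are constants $c,C>0$ such that almost surely, for all large $n$,*
$$c\Big(\frac{\log n}{\log\log n}\Big)^{\gamma}\le\beta_n\le C\,\frac{\log n}{\log\log n}.$$
*If $1<\gamma<2$, then $\beta_n\ge n^{(\gamma-1)/d-o(1)}$ almost surely.*

Both theorems give kernels on the cube $(0,1)^d$, by pulling back from the flat torus in $\mathbb R^{2d}$. Continuity of $p$ is then understood periodically. They also bear on the consistency of kriging for continuous functions, discussed in [17].

**Corollary 1.4.** *For the kernels of Theorem 1.2, almost surely $I_{\mathbf x}f\to f$ uniformly for every $f\in C(X)$. For those of Theorem 1.3, almost surely some $f\in C(X)$ has unbounded interpolants.*

Section 2 collects facts about the inverse of a kernel. Sections 3 and 4 prove the two parts of Theorem 1.2. Section 5 estimates cardinal functions of exponential kernels with no separation assumption, and Section 6 deduces Theorem 1.3.

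## 2 The Inverse of a Kernel

Balls $B(t,r)$ are Euclidean balls intersected with $X$. Constants in $\lesssim$ do not depend on $n$, the sample or the evaluation point. We write $\langle\cdot,\cdot\rangle$ for the pairing given by the volume measure, $K$ also for the integral operator, and $\mathcal H$ for the reproducing kernel Hilbert space of $K$.

The function $\omega$ is increasing and slowly varying at $0$. In particular, $\omega(\tau)/\omega(\tau')\lesssim(\tau/\tau')^{1/2}$ for $\tau'\le\tau$.

Let $b(\lambda)$, $\lambda\ge1$, be a product of powers of $\lambda$ and $\omega(1/\lambda)$. With a finite atlas and a partition of unity $\chi_i$, define
$$\|f\|_{[b]}^2:=\sum_i\int b(\langle\xi\rangle)\,|\widehat{\chi_if}(\xi)|^2d\xi,\qquad\langle\xi\rangle:=(1+|\xi|^2)^{1/2}.$$
The choice $b=\lambda^{2\sigma}$ gives the Sobolev norm $\|f\|_\sigma$. Let $\Psi(b)$ denote the pseudodifferential operators whose local symbols obey $|\partial_x^\kappa\partial_\xi^\alpha q|\lesssim b(\langle\xi\rangle)\langle\xi\rangle^{-|\alpha|}$. We use three standard facts about $T\in\Psi(b)$; see [3] and [9, Chapter 18].

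- $\|Tf\|_{[b']}\lesssim\|f\|_{[b^2b']}$. In particular, $|\langle Tf,g\rangle|\lesssim\|f\|_{[b]}\|g\|_{[b]}$.
- The commutator of $T$ with a smooth function lies in $\Psi(b/\lambda)$.
- If $T$ is symmetric, injective on $C^\infty(X)$, and elliptic ($|q|\gtrsim b$ for large $\xi$), then $T^{-1}\in\Psi(1/b)$.

Set $a(\lambda):=\lambda^d/\omega(1/\lambda)$ for the kernels of Theorem 1.2, and $a(\lambda):=\lambda^{d+\gamma}$ for those of Theorem 1.3.

**Lemma 2.1.** *These kernels satisfy (A1)–(A3), and $\mathcal H$ is dense in $C(X)$. Moreover, $A:=K^{-1}\in\Psi(a)$, $AK(\cdot,y)=\delta_y$, and $\|f\|_{\mathcal H}^2=\langle Af,f\rangle\asymp\|f\|_{[a]}^2$.*

*Proof.* Both $K_*$ and $\exp(-|x-y|^\gamma)$ are mixtures of Gaussians [14], so they have positive spectral densities on $\mathbb R^D$. Hence $\langle K\nu,\nu\rangle>0$ for every nonzero finite signed measure $\nu$. This gives the first sentence.

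We show that $K$ is elliptic in $\Psi(1/a)$. In a chart, the kernel $e^{-|x-y|^2/\tau^2}$ has symbol $\tau^dq_\tau(x,\tau\xi)$. Here $q_\tau$ and its $x$-derivatives are bounded in the Schwartz class, and $q_\tau(x,\zeta)=\pi^{d/2}e^{-|\zeta|_x^2/4}+O(\tau)$ in that class, with $|\cdot|_x$ the Riemannian norm. Integrating against $\omega(\tau)d\tau/\tau$ gives the symbol estimates for $K_*$. By slow variation, its symbol is asymptotic to
$$c_d|\xi|_x^{-d}\omega(1/|\xi|_x),\qquad c_d:=\pi^{d/2}\int_0^\infty e^{-\tau^2/4}\tau^{d-1}d\tau .$$
The operator $K_0$ is smoothing.

For the exponential kernel, use coordinates $(x,z)$ with $z=y-x$. Then $|\partial_x^\kappa\partial_z^\alpha(K-1)|\lesssim|z|^{\gamma-|\alpha|}$, and $K-1+|z|_x^\gamma$ obeys these bounds with a larger exponent than $\gamma$. A dyadic decomposition in $z$ gives a symbol of order $-d-\gamma$. Its leading term is the Fourier transform of $-|z|_x^\gamma$, a positive multiple of $|\xi|_x^{-d-\gamma}$.

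Thus $A\in\Psi(a)$ in both cases. The bounds $\langle Af,f\rangle\lesssim\|f\|_{[a]}^2$ and $\langle K\nu,\nu\rangle\lesssim\|\nu\|_{[1/a]}^2$ give the norm equivalence by duality. ∎

For a multi-index $\alpha$ in the $D$ ambient coordinates, let $A_\alpha$ have Schwartz kernel $(x-y)^\alpha A(x,y)$. It is an iterated commutator, so $A_\alpha\in\Psi(a/\lambda^{|\alpha|})$. For $z\in X$, the binomial theorem gives
$$(x-z)^\alpha Af=Af_\alpha+\sum_{\kappa<\alpha}\binom\alpha\kappa A_{\alpha-\kappa}f_\kappa,\qquad f_\kappa:=(x-z)^\kappa f.\tag{2.1}$$

We also use the sampling inequality of [1], applied in charts as in [6]. If $\sigma>d/2$ and a finite set $Y\subset X$ has fill distance at most $h$, then
$$\|f\|_0^2\lesssim h^{2\sigma}\|f\|_\sigma^2+h^d\sum_{y\in Y}f(y)^2.\tag{2.2}$$

## 3 Kernels with Bounded Lebesgue Constants

Let $K$ be as in Theorem 1.2. Scaling $K$ does not change $u$, so we take $\varepsilon=1$. The narrow Gaussians in $K_*$ will act on the sample like a ridge parameter. This effect of a narrow spike was used in [7] for kernels that change with $n$.

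Put
$$\omega_n:=\omega(n^{-1/d}),\qquad R_n:=R(n^{-1/d}),\qquad m:=R_n/\omega_n,\qquad\eta:=(m/n)^{1/d}.$$
The profile $R$ was chosen so that $m\asymp\log n\,\log\log n$, and hence $m/\log n\to\infty$. For fixed $\delta\in(0,1]$ let $h:=\delta\eta$. Then $\omega(h)\sim\omega_n$ and $R(h)\sim R_n$. Split $K=F+G$, where
$$F(x,y):=\int_0^he^{-|x-y|^2/\tau^2}\omega(\tau)\frac{d\tau}\tau .$$
Both parts are positive semidefinite, and $G$ is smooth. For $c\in\mathbb R^n$ define
$$N_t(c):=\sum_i|c_i|\,(1+|x_i-t|/h)^{1/2}.$$

**Lemma 3.1.** *Almost surely, the following hold uniformly in $t\in X$, for each rational $r>0$ and $\delta\in(0,1]$.*

(a) *The ball $B(t,r\eta)$ contains $(1+o(1))\,n\rho(B(t,r\eta))$ sampling points.*

(b) *Let $x_j$ be a sampling point nearest to $t$, and let $e_j$ be the $j$-th unit vector. Then*
$$F[\mathbf x]=R(h)(I+E),\qquad F_{\mathbf x}(t)=R(h)(\theta e_j+e'),\qquad\theta:=\frac{F(t,x_j)}{R(h)}\in[0,1].$$
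*Here $N_t(e')$ and the operator norms of $E$ for $\ell^1$, $\ell^2$ and $N_t$ are at most $C_0\delta^d+o(1)$, with $C_0$ independent of $\delta$.*

*Proof.* The expected count in (a) is of order $m\gg\log n$. Apply Chernoff's bound to the balls of radii $(r\pm1/\log n)\eta$ centered on a net of mesh $\eta/\log n$. The Borel–Cantelli lemma then gives (a). In particular, the fill distance is $o(\eta)$.

For (b), we have $F(x,y)\le\omega(h)\Phi_0(|x-y|/h)$, where $\Phi_0(r):=\int_0^1e^{-r^2/\tau^2}d\tau/\tau$ is decreasing. Let
$$\Phi(r):=(1+r)\Phi_0(r/2)\le\log_+(1/r)+Ce^{-r}.$$
Since $d\ge2$, we have $\mathbb E\exp\Phi(|x_1-z|/h)\le1+Ch^d$ for every $z\in X$. Condition on $x_j$, use Markov's inequality, and take a union bound over $j$. With probability at least $1-n^{-3}$,
$$\max_j\sum_{i\ne j}\Phi(|x_i-x_j|/h)\le Cnh^d+4\log n=(C\delta^d+o(1))\,m .$$
As $\omega(h)/R(h)\sim1/m$, this bounds the column sums of the symmetric matrix $E$, even with the weights $1+|x_i-x_j|/h$. The three operator bounds follow. The bound on $e'$ follows because $|t-x_i|\ge|x_i-x_j|/2$ and $|t-x_j|\le h$. ∎

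For the rest of this section, fix a rational $\delta$ with $C_0\delta^d<1/2$, take $n$ large, and allow constants to depend on $\delta$. The eigenvalues of $F[\mathbf x]$ are then comparable to $R_n$. Define
$$\|f\|_*^2:=\|f\|_{\mathcal H}^2+\frac{\|f\|_0^2}{h^d\omega_n}.$$
For $k\le d$ the function $a(\lambda)/\lambda^k$ is increasing, so it is at most $h^k(a(\lambda)+a(1/h))$. Consequently,
$$|\langle A_\alpha f,g\rangle|\lesssim h^{|\alpha|}\|f\|_*\|g\|_*,\qquad|\alpha|\le d.\tag{3.1}$$

Write $\|\cdot\|_F$ and $\|\cdot\|_G$ for the Hilbert norms belonging to $F$ and $G$. By Schur's test, the operator $F$ has norm $O(h^d\omega_n)$ on $L^2$. Also $\|f\|_{\mathcal H}\le\|f\|_F$. Hence
$$\|f\|_*\lesssim\|f\|_F.\tag{3.2}$$

**Lemma 3.2.** *If $f\in\mathcal H$ vanishes on $\mathbf x$, then $\|f\|_*\lesssim\|f\|_{\mathcal H}$.*

*Proof.* Let $\|f\|_{\mathcal H}=1$. By [2], $f=f_1+f_2$ with $\|f_1\|_G^2+\|f_2\|_F^2=1$. By (3.2), $\|f_2\|_0^2\lesssim h^d\omega_n$. The eigenvalue bound for $F[\mathbf x]$ gives
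$$\sum_jf_1(x_j)^2=\sum_jf_2(x_j)^2\lesssim R_n.$$
Let $P$ be a differential operator of order at most $d$. By Schur's test, the kernel $P_xP_yG$ has $L^2$ operator norm
$$\lesssim1+\int_h^1\tau^{-d}\omega(\tau)\frac{d\tau}\tau\lesssim h^{-d}\omega_n .$$
Therefore $\|f_1\|_d^2\lesssim h^{-d}\omega_n$.

Take a maximal family of disjoint balls of radius $h$. By Lemma 3.1(a), each contains at least $cnh^d$ sampling points. Repeatedly choosing one point from every ball produces that many disjoint subsets of $\mathbf x$, each with fill distance at most $3h$. Averaging (2.2) over these subsets gives
$$\|f_1\|_0^2\lesssim h^{2d}\|f_1\|_d^2+\frac1n\sum_jf_1(x_j)^2\lesssim h^d\omega_n+\frac{R_n}n\lesssim h^d\omega_n .\qquad∎$$

We next show that $G(\cdot,t)$ is generated by a density concentrated near $t$.

**Lemma 3.3.** *The function $g_t:=AG(\cdot,t)$ satisfies $\|(x-t)^\alpha g_t\|_0\lesssim h^{|\alpha|-d/2}$ for $|\alpha|\le d$.*

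*Proof.* Let $\phi_\tau:=e^{-|\cdot-t|^2/\tau^2}$. For integers $k\ge0$ we have $\|(x-t)^\kappa\phi_\tau\|_k\lesssim\tau^{|\kappa|+d/2-k}$. For $k\le d$ we also have
$$a(\lambda)\lambda^{-k}\lesssim a(1/\tau)\,\tau^k(1+\tau\lambda)^{d+1}.$$
Applying these bounds to each term of (2.1) yields
$$\|(x-t)^\alpha A\phi_\tau\|_0\lesssim\tau^{|\alpha|-d/2}/\omega(\tau),\qquad|\alpha|\le d .$$
For $\alpha=0$, integrate against $\omega(\tau)d\tau/\tau$ over $(h,1)$; the kernel $K_0$ contributes $O(1)$. For $|\alpha|=d$, the identity $AK(\cdot,t)=\delta_t$ gives $(x-t)^\alpha g_t=-(x-t)^\alpha AF(\cdot,t)$, and we integrate over $(0,h)$ instead. The other orders follow from $|x-t|^k\le h^k(1+|x-t|^d/h^d)$. ∎

The following result contains the first part of Theorem 1.2.

**Proposition 3.4.** *Almost surely, $\sup_tN_t(u(t))\lesssim1$ for all large $n$.*

*Proof.* We first bound $c(t):=K[\mathbf x]^{-1}G_{\mathbf x}(t)$. Put $\nu:=\sum_ic_i(t)\delta_{x_i}$ and $f:=G(\cdot,t)-K\nu$. Then $Af=g_t-\nu$, and each $f_\alpha:=(x-t)^\alpha f$ vanishes on $\mathbf x$. For $|\alpha|\le d$, Lemma 3.3 gives
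$$|\langle(x-t)^\alpha g_t,\varphi\rangle|\lesssim h^{|\alpha|}\omega_n^{1/2}\|\varphi\|_* .$$
Pair (2.1) with $f_\alpha$. The term containing $\nu$ is zero. By (3.1) and Lemma 3.2,
$$\|f_\alpha\|_*\lesssim h^{|\alpha|}\omega_n^{1/2}+\sum_{\kappa<\alpha}h^{|\alpha-\kappa|}\|f_\kappa\|_* .$$
Induction gives $\|f_\alpha\|_*\lesssim h^{|\alpha|}\omega_n^{1/2}$. Pairing (2.1) with an arbitrary $\varphi\in\mathcal H$ now gives
$$|\langle(x-t)^\alpha\nu,\varphi\rangle|\lesssim h^{|\alpha|}\omega_n^{1/2}\|\varphi\|_* .$$

Choose $\varphi=\sum_iy_iF(\cdot,x_i)$ with $y_i:=(x_i-t)^\alpha c_i(t)$. The left side equals $y^TF[\mathbf x]y=\|\varphi\|_F^2$. By (3.2) and the eigenvalue bound, $R_n\|y\|_{\ell^2}^2\lesssim h^{2|\alpha|}\omega_n$. Summing over $\alpha$, we obtain
$$\sum_ic_i(t)^2(1+|x_i-t|/h)^{2d}\lesssim1/m .$$
Since $2d-1>d$, Lemma 3.1(a) gives $\sum_i(1+|x_i-t|/h)^{1-2d}\lesssim m$. The Cauchy–Schwarz inequality yields $N_t(c(t))\lesssim1$.

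Finally, $v:=F[\mathbf x]^{-1}F_{\mathbf x}(t)$ satisfies $N_t(v)\lesssim1$ by Lemma 3.1(b). Multiplication by $K[\mathbf x]$ verifies that
$$u(t)=v+c(t)-\sum_iv_i\,c(x_i).$$
As $N_t(c(x_i))\le(1+|x_i-t|/h)^{1/2}N_{x_i}(c(x_i))$, the proposition follows. ∎

## 4 The Limit of the Lebesgue Constants

We prove the second part of Theorem 1.2. The limiting weights play the role of Silverman's equivalent kernel for smoothing splines [15]. Assume that $p$ is continuous, and fix a sample sequence for which Lemma 3.1 holds.

Let $t_n\in X$ be any sequence. Use normal coordinates at $t_n$, dilated by $1/\eta$, and let $z_i$ be the coordinate of $x_i$. By Proposition 3.4, points outside the chart carry total weight $o(1)$, and the measures $\nu_n:=\sum_iu_i(t_n)\delta_{z_i}$ are bounded and tight.

Pass to a subsequence along which $t_n\to t$, $\nu_n\to\nu$ weakly, and the numbers $\theta_n$ of Lemma 3.1(b) converge to some $\theta$. The limit $\theta$ does not depend on $\delta$, since changing $\delta$ changes $F$ by $O(\omega_n)=o(R_n)$. By Lemma 3.1(a),
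$$\frac1m\sum_i\delta_{z_i}\to p(t)\,dz\quad\text{vaguely},\tag{4.1}$$
and the coordinate $z_j$ of the nearest sampling point tends to $0$.

Now let $\delta\in(0,1]$ be any rational number, and set
$$W_n:=\frac m{R(h)}\Big(G(\cdot,t_n)-\sum_iu_i(t_n)G(\cdot,x_i)\Big).$$
The equation $K[\mathbf x]u(t_n)=K_{\mathbf x}(t_n)$ reads
$$(I+E)u(t_n)=\theta_ne_j+e'+W_n(\mathbf x)/m.$$
Hence, with $C$ independent of $\delta$,
$$\|u(t_n)-\theta_ne_j-W_n(\mathbf x)/m\|_{\ell^1}\le C\delta^d+o(1).\tag{4.2}$$

The gradient of $G$ is $O(\omega_n/h)$. In the dilated coordinates, the gradient of $mG/R(h)$ in its first variable is therefore bounded for fixed $\delta$. By slow variation and dominated convergence, it tends locally uniformly to $\nabla k_\delta(z-z')$, where
$$k_\delta(z):=\int_\delta^\infty\big(e^{-|z|^2/\tau^2}-1\big)\frac{d\tau}\tau .$$
So the $W_n$ are equi-Lipschitz. They are locally bounded by (4.1), because (4.2) bounds $\frac1m\sum_i|W_n(x_i)|$. Pass to a diagonal subsequence over $\delta$, so that $W_n\to W$ locally uniformly for each $\delta$. Then $W\in L^1$, and tightness gives
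$$\nabla W=\nabla k_\delta*(\delta_0-\nu).\tag{4.3}$$

Let $\|\cdot\|$ denote total variation. From (4.1), (4.2) and tightness,
$$\|\nu-\theta\delta_0-p(t)W\,dz\|\le C\delta^d,\qquad\limsup_n\|u(t_n)\|_{\ell^1}\le\theta+p(t)\|W\|_{L^1}+C\delta^d.\tag{4.4}$$
The last bound is at most $\|\nu\|+2C\delta^d$. Letting $\delta\to0$ and using lower semicontinuity, we find that $\|u(t_n)\|_{\ell^1}\to\|\nu\|$.

It remains to identify $\nu$. For $\xi\ne0$, (4.3) gives
$$\widehat W(\xi)=(1-\widehat\nu(\xi))\,\pi^{d/2}\int_\delta^\infty e^{-\tau^2|\xi|^2/4}\tau^{d-1}d\tau .$$
Insert this in the first inequality of (4.4) and let $\delta\to0$. We get $\widehat\nu=\theta+c_dp(t)|\xi|^{-d}(1-\widehat\nu)$, that is,
$$\widehat\nu(\xi)=\theta+\frac{1-\theta}{1+|\xi|^d/(c_dp(t))}.$$
The second term lies in $L^2$, so it is the transform of an absolutely continuous measure. By dilation invariance, $\|\nu\|=\theta+(1-\theta)\Lambda_d$. Since $\Lambda_d\ge1$, this proves $\limsup\beta_n\le\Lambda_d$.

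By a volume count, we can choose $t_n$ at distance at least $cn^{-1/d}$ from $\mathbf x$. Then $\theta_n\lesssim(\log m)/m\to0$. This shows that $\Lambda_d$ is finite and that $\liminf\beta_n\ge\Lambda_d$.

Finally, $(1+|\xi|^2)^{-1}=\int_0^\infty e^{-r}e^{-r|\xi|^2}dr$ is the Fourier transform of a probability density. Hence $\Lambda_2=1$, and Theorem 1.2 is proved. ∎

## 5 Cardinal Functions of Exponential Kernels

From now on $K(x,y)=\exp(-|x-y|^\gamma)$. The sampling points in this section are arbitrary. We first bound the cardinal functions and then prove that they decay.

The idea of the first step, positivity against a power weight, comes from Maz'ya's method in boundary regularity; see [5] for fractional Laplacians and [12] for the biharmonic operator. We prove the version that we need. The notation $W\succeq W'$ means that the kernel $W-W'$ is positive semidefinite.

**Lemma 5.1.** *Let $0<\gamma\le1$ and $Q(x,y):=|x|^\gamma+|y|^\gamma-|x-y|^\gamma$. On $\mathbb R^D\setminus\{0\}$,*
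$$Q(x,y)\big(|x|^{-\gamma}+|y|^{-\gamma}\big)\succeq1.$$

*Proof.* Put $H:=\gamma/2$, $\tau:=\log(|x|/|y|)$ and $c:=x\cdot y/(|x||y|)$. Write $(1-r)^H=1-\sum_{l\ge1}a_lr^l$, where $a_l>0$. The left side equals
$$2\cosh(H\tau)g(\tau)+2^{1+H}\sum_{l\ge1}a_lc^l\frac{\cosh(H\tau)}{(\cosh\tau)^{l-H}},\tag{5.1}$$
where $g(\tau):=2\cosh(H\tau)-(2\cosh\tau)^H$.

Recall that
$$\log\cosh(b\tau)=\int_0^\infty\frac{1-\cos\tau\xi}{\xi\sinh(\pi\xi/(2b))}\,d\xi,\qquad b>0 .$$
We have $l-H\ge H$, and $H\sinh(r/H)\ge\sinh r$ for $r>0$. So each quotient in (5.1) has the form $\exp(-\int(1-\cos\tau\xi)\,d\Pi(\xi))$ with $\Pi\ge0$, and is a positive definite function of $\tau$. Since $c^l\succeq0$, the sum in (5.1) is positive semidefinite.

For the first term we use
$$g(\tau)=c_H\int_0^\infty(1-e^{-\lambda e^\tau})(1-e^{-\lambda e^{-\tau}})\lambda^{-1-H}d\lambda,\qquad c_H>0.$$
Taking $\lambda e^{\tau}$ and $\lambda e^{-\tau}$ as new variables gives, for $|\operatorname{Re}z|<H$,
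$$\int_{\mathbb R}g(\tau)e^{z\tau}d\tau=\frac{c_H}2\,\Gamma\Big(\frac{z-H}2\Big)\Gamma\Big(\frac{-z-H}2\Big).$$
Let $z=b+2i\xi$ with $0<b<H$ and $\xi>0$. Put $q_\pm:=(H\pm b)/2$, so that $0<q_-<q_+<1/2$. By the recurrence for $\Gamma$, the argument of the product is
$$\int_{1-q_+}^{1-q_-}\operatorname{Im}\frac{\Gamma'}{\Gamma}(r+i\xi)\,dr+\arctan\frac\xi{q_-}-\arctan\frac\xi{q_+}.$$
The integrand is positive. Its integral over the larger interval $(1-q_+,2-q_+)$ equals $\arctan(\xi/(1-q_+))$, which is at most $\arctan(\xi/q_+)$. The argument therefore lies in $[0,\pi/2)$.

It follows that $2\cosh(b\tau)g(\tau)$ has a nonnegative Fourier transform. Letting $b\to H$ shows that $2\cosh(H\tau)g(\tau)$ is positive definite. This function tends to $1$ at infinity, so its spectral measure has mass $1$ at the origin. Subtracting $1$ leaves it positive definite. ∎

**Proposition 5.2.** *If $0<\gamma\le1$, then $|u_j(t)|\le2$ for all pairwise distinct sampling points in $\mathbb R^D$ and all $t$.*

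*Proof.* We may assume that $x_j=0$ and $t\notin\mathbf x$. Let $k(x):=K(x,0)$ and
$$K'(x,y):=K(x,y)-k(x)k(y)=k(x)k(y)(e^{Q(x,y)}-1).$$
Since $Q\succeq0$ [14], we have $\sum_{l\ge0}Q^l/(l+1)!\succeq1$. Lemma 5.1 and the Schur product theorem give
$$K'(x,y)(|x|^{-\gamma}+|y|^{-\gamma})\succeq k(x)k(y).\tag{5.2}$$

Test (5.2) with $\nu:=\delta_t-\sum_{i\ne j}u_i(t)\delta_{x_i}$. The function $Z:=K(t,\cdot)-\sum_iu_i(t)K(x_i,\cdot)$ vanishes on $\mathbf x$. Hence $\int k\,d\nu=u_j(t)$ and $K'\nu=Z$, and we obtain
$$u_j(t)^2\le2Z(t)|t|^{-\gamma}.$$
The number $Z(t)$ is the squared Hilbert space distance from $K(t,\cdot)$ to $\mathcal S^{\mathbf x}$. It is therefore at most $1-k(t)^2\le2|t|^\gamma$. ∎

Let $s:=(d+\gamma)/2$, so that $\|\cdot\|_{\mathcal H}\asymp\|\cdot\|_s$. Suppose that $\mathbf x\subset X$ has fill distance at most $h$ and that $v\in\mathcal H$ vanishes on $\mathbf x$. Then
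$$\|v\|_{L^\infty}\lesssim h^{\gamma/2}\|v\|_s,\qquad\|v\|_{s-1}\lesssim h\|v\|_s.\tag{5.3}$$
The first bound follows from $\|K(t,\cdot)-K(x,\cdot)\|_{\mathcal H}^2\le2|t-x|^\gamma$. The second follows from (2.2) by interpolation.

**Proposition 5.3.** *If $0<\gamma<2$ and $\mathbf x$ has fill distance at most $h$, then*
$$|u_j(t)|\lesssim\|u_j\|_{L^\infty}(1+|t-x_j|/h)^{-d-1},\qquad t\in X.$$

*Proof.* Let $f:=u_j$ and $f_\alpha:=(x-x_j)^\alpha f$. For $\alpha\ne0$, the function $f_\alpha$ vanishes on $\mathbf x$, which supports the measure $Af$. Pairing (2.1) with $f_\alpha$ gives
$$\|f_\alpha\|_s^2\lesssim\sum_{\kappa<\alpha}|\langle A_{\alpha-\kappa}f_\kappa,f_\alpha\rangle|.\tag{5.4}$$
Set $M_k:=\sum_{|\alpha|=k}\|f_\alpha\|_{s-d+k}$ for $0\le k\le d$. Taking $|\alpha|=d$ in (5.4) yields $M_d\lesssim\sum_{k<d}M_k$.

Next let $1\le|\alpha|=k<d$. Write $\alpha=\kappa+e_i$, let $\chi$ be the $i$-th coordinate of $x-x_j$, and put $J:=(1-\Delta)^{s-d+k}$. Then
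$$\langle Jf_\alpha,f_\alpha\rangle=\langle Jf_{\alpha+e_i},f_\kappa\rangle+\langle[\chi,J]f_\alpha,f_\kappa\rangle .$$
Hence $M_k^2\lesssim M_{k-1}(M_{k+1}+M_k)$. Young's inequality and induction on $k$ give $M_k\le\epsilon M_{k+1}+C_\epsilon M_0$ for every $\epsilon>0$. Together with the bound on $M_d$, this shows that $M_k\lesssim M_0$ for all $k\le d$.

For $|\alpha|=d+1$, the operator $A_{\alpha-\kappa}$ has order $(s-d+|\kappa|)+(s-1)$. So (5.4) gives $\|f_\alpha\|_s^2\lesssim M_0\|f_\alpha\|_{s-1}$. By (5.3),
$$\sup_x|x-x_j|^{d+1}|f(x)|\lesssim h^{1+\gamma/2}M_0 .$$
Write the left side as $\|f\|_{L^\infty}r^{d+1}$, so that
$$|f(x)|\le\|f\|_{L^\infty}\min\{1,(r/|x-x_j|)^{d+1}\}.$$
Define $q\in(1,2)$ by $d/q=d-\gamma/2$. The Sobolev embedding theorem gives
$$M_0=\|f\|_{s-d}\lesssim\|f\|_{L^q}\lesssim\|f\|_{L^\infty}r^{d-\gamma/2}.$$
Thus $r^{d+1}\lesssim h^{1+\gamma/2}r^{d-\gamma/2}$, and so $r\lesssim h$. ∎

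## 6 Exponential Kernels at Random Sampling Points

We now prove Theorem 1.3. Write $\ell:=\log n$, $r:=n^{-1/d}$ and $h:=C_1\ell^{1/d}r$, with $C_1$ large. By Chernoff's bound, almost surely for large $n$ the fill distance is at most $h$, and each ball of radius $2h$ contains at most $C_2\ell$ sampling points.

Fix a smooth function $\psi$ on $\mathbb R^D$ that equals $1$ for $|x|\le1/4$ and vanishes for $|x|\ge1/2$.

**The upper bound for $\gamma\le1$.** Let $q:=r\ell^{-1/4}$. Call a sampling point *crowded* if another one lies within distance $q$ of it. We claim that almost surely, for large $n$, each ball of radius $h$ contains $O(\ell/\log\ell)$ crowded points.

It suffices to treat the $O(n)$ balls $B$ of a fixed cover. Mark $x_i\in2B$ if it lies within $q$ of an earlier point in $2B$. The unmarked crowded points of $B$ are $q$-separated, and each is within $q$ of a marked point. So the number of crowded points in $B$ is at most a constant times the number of marked points.

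As long as $2B$ holds at most $C_2\ell$ points, the next point is marked with conditional probability $O(\ell q^d)$. The probability of $k$ marks during this time is at most
$$\binom nk(C\ell q^d)^k\le(C'\ell^{1-d/4}/k)^k .$$
This is below $n^{-4}$ when $k$ is a large multiple of $\ell/\log\ell$. The claim follows.

Fix $t\in X$. By Propositions 5.2 and 5.3, the crowded points contribute $O(\ell/\log\ell)$ to $\|u(t)\|_{\ell^1}$. So do all points farther than $h\log\ell$ from $t$. At most one uncrowded point lies within $q/2$ of $t$, and it contributes at most $2$.

Let $\mathcal J$ index the remaining points, so that $|\mathcal J|\lesssim\ell(\log\ell)^d$. As in [13], we use disjoint bumps:
$$\varphi:=\sum_{j\in\mathcal J}\operatorname{sign}(u_j(t))\,\psi\Big(\frac{\cdot-x_j}q\Big).$$
Interpolation between integer orders gives $\|\varphi\|_s^2\lesssim|\mathcal J|q^{-\gamma}$. Since $\varphi(t)=0$ and $I_{\mathbf x}$ is an orthogonal projection in $\mathcal H$, (5.3) yields
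$$\sum_{j\in\mathcal J}|u_j(t)|=(I_{\mathbf x}\varphi-\varphi)(t)\lesssim(h/q)^{\gamma/2}|\mathcal J|^{1/2}\lesssim\ell^{7/8}(\log\ell)^{d/2}.$$
This is $o(\ell/\log\ell)$, and the upper bound is proved.

**The lower bound for $\gamma\le1$.** Let $k:=\lfloor c_1\ell/\log\ell\rfloor$ with $c_1$ small, and let $b:=r/k^2$. Put $\epsilon:=1$ if $\gamma<1$, and $\epsilon:=1/k$ if $\gamma=1$. In both cases $\epsilon^{1-\gamma}=1$.

For $z\in X$, choose orthonormal tangent vectors $v_1,v_2$ at $z$, and write $y(\xi_1,\xi_2):=z+b(\xi_1v_1+\xi_2v_2)$. Define
$$f(x):=(b\epsilon)^{-\gamma}\sum_{i=1}^k\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'K\big(x,y(\sigma i,\sigma'\epsilon)\big).$$
The inner sum is the integral of $\partial_{\xi_1}\partial_{\xi_2}K(x,y)$ over $[-i,i]\times[-\epsilon,\epsilon]$. With $\phi(w):=\exp(-w^{\gamma/2})$, this derivative equals
$$4b^2\phi''(|x-y|^2)\,\big((x-y)\cdot v_1\big)\big((x-y)\cdot v_2\big).$$
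We have $0<\phi''(w)\lesssim w^{\gamma/2-2}$ for all $w>0$, and the reverse bound for $w\le1$. Therefore
$$f(y(2k,2k))\gtrsim k^\gamma,\qquad|f(x)|\lesssim k^2(b/r)^{2-\gamma}\le1\quad\text{for }|x-z|\ge r.$$

Group the $4k$ centers into pairs with the same $\xi_1$. At any center, its own pair contributes at most $2^\gamma$ to $|f|$. A pair whose $\xi_1$ differs by $l\ge1$ contributes at most $2\epsilon^{2-\gamma}l^{\gamma-2}$. By the choice of $\epsilon$, it follows that $|f|\lesssim1$ at all centers.

The kernel is $\gamma$-Hölder continuous. Moving the centers and the evaluation point by at most $\zeta:=b\epsilon k^{-1/\gamma}$ thus changes $f$ by $O(1)$. The centers and $y(2k,2k)$ lie within $O(b^2k^2)=o(\zeta)$ of $X$.

Suppose that $B(z,r)$ contains exactly $4k$ sampling points, one within $\zeta$ of each center. Moving the centers to these points gives an element of $\mathcal S^{\mathbf x}$ that is $O(1)$ on $\mathbf x$ and $\gtrsim k^\gamma$ somewhere on $X$. Hence $\beta_n\gtrsim k^\gamma$.

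For a Poisson process of intensity $n\rho$, this configuration has probability at least
$$c\,(cn\zeta^d)^{4k}\ge e^{-Ck\log k}\ge n^{-1/2},$$
provided $c_1$ is small. There are $cn$ disjoint balls of radius $r$, so the probability that none contains the configuration is at most $e^{-c\sqrt n}$. Conditioning on exactly $n$ points multiplies this bound by $O(\sqrt n)$. The Borel–Cantelli lemma gives the lower bound.

**The lower bound for $1<\gamma<2$.** Fix $0<\epsilon<1/d$ and let $\zeta:=n^{-2/d+\epsilon}$. Consider the event that $B(z,2r)$ contains exactly two points, one in $B(z,r/2)$ and the other within $\zeta$ of it. Its Poisson probability is $\gtrsim n\zeta^d=n^{-1+d\epsilon}$. By the preceding argument, almost surely such a pair exists for all large $n$. Label it $x_1,x_2$, and put $b:=|x_1-x_2|$.

The function
$$\varphi(x):=\frac{(x-x_2)\cdot(x_1-x_2)}{br}\,\psi\Big(\frac{x-x_2}r\Big)$$
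equals $b/r$ at $x_1$ and vanishes at all other sampling points. Also $\|\varphi\|_{2s}\lesssim r^{d/2-2s}$. The measure $Au_1$ has mass $\|u_1\|_{\mathcal H}^2$ at $x_1$, and
$$1=|u_1(x_1)-u_1(x_2)|^2\le2b^\gamma\|u_1\|_{\mathcal H}^2.$$
Proposition 5.3 gives $\|u_1\|_0\lesssim\beta_nh^{d/2}$. Combining these facts,
$$\frac{b^{1-\gamma}}{2r}\le\langle Au_1,\varphi\rangle\lesssim\|u_1\|_0\|\varphi\|_{2s}\lesssim\beta_n\ell^{1/2}r^{-\gamma}.$$
Thus $\beta_n\gtrsim\ell^{-1/2}n^{(\gamma-1)(1/d-\epsilon)}$. Letting $\epsilon\to0$ along a sequence completes the proof of Theorem 1.3. ∎

*Proof of Corollary 1.4.* The norm of $I_{\mathbf x}$ on $C(X)$ is $\beta_n$. Since $K$ is continuous and the fill distance tends to zero, $I_{\mathbf x}f\to f$ uniformly for $f$ in the dense subspace $\mathcal H$. Boundedness of $\beta_n$ extends this to $C(X)$. If $\beta_n\to\infty$, the uniform boundedness principle gives the second assertion. ∎

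The two bounds in Theorem 1.3 match only for the Laplace kernel. We have not determined the exact order for $\gamma\ne1$ or a rate of convergence in Theorem 1.2. Radial kernels on domains with boundary, and the variants $\exp(-\|x-y\|_{\ell^1}^\gamma)$ also mentioned in [16], are not covered by these arguments.

## References

1. R. Arcangéli, M. C. López de Silanes, and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.*, 107:181–211, 2007.
2. N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404, 1950.
3. R. Beals. A general calculus of pseudodifferential operators. *Duke Math. J.*, 42:1–42, 1975.
4. S. De Marchi and R. Schaback. Stability of kernel-based interpolation. *Adv. Comput. Math.*, 32:155–161, 2010.
5. S. Eilertsen. On weighted positivity and the Wiener regularity of a boundary point for the fractional Laplacian. *Ark. Mat.*, 38:53–75, 2000.
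6. E. Fuselier and G. B. Wright. Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates. *SIAM J. Numer. Anal.*, 50:1753–1776, 2012.
7. M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
8. T. Hangelbroek, F. J. Narcowich, and J. D. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.*, 42:1732–1760, 2010.
9. L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.
10. D. Krieg and M. Sonnleitner. Function recovery on manifolds using scattered data. arXiv:2109.04106.
11. R. Lin, G. Song, and H. Zhang. Multi-task learning in vector-valued reproducing kernel Banach spaces with the $\ell^1$ norm. arXiv:1901.01036.
12. S. Mayboroda and V. Maz'ya. Boundedness of the gradient of a solution and Wiener test of order one for the biharmonic equation. *Invent. Math.*, 175:287–334, 2009.
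13. A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. arXiv:1812.11167.
14. I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44:522–536, 1938.
15. B. W. Silverman. Spline smoothing: the equivalent variable kernel method. *Ann. Statist.*, 12:898–916, 1984.
16. G. Song, H. Zhang, and F. J. Hickernell. Reproducing kernel Banach spaces with the $\ell^1$ norm. arXiv:1101.4388.
17. E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479.
18. T. Wang, G. Song, and H. Zhang. Reproducing kernel (quasi-)Banach spaces with the $\ell^p$ coefficient norms. arXiv:2611.08032.
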